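# On convexity, duality and existence of optimal solutions in Lyapunov type problems with state constraints

Claude

*Autonomous unpublished manuscript*

Lyapunov's convexity theorem is extended to linear time-invariant control systems with pointwise state constraints. Control sets and integrands are arbitrary Borel objects. The state is confined to a closed convex set that is locally nonconical, for instance a polyhedron or a ball. For such a set, the attainable values of the integral functionals form a convex set for all data if and only if an explicit invariant subspace condition holds on each face. Under that condition we obtain Fritz John duality and a necessary and sufficient condition for the existence of an optimal control, with no constraint qualification, compactness or coercivity. The existence condition is an iteration of convex problems. It is finite for a single linear or strictly convex constraint, but with four linear constraints it can have arbitrarily large countable length.

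## 1 Introduction

In [5] E.J. Balder considered problems of the form

$$(P_L)\qquad \inf_u\Big\{\int_0^1 f_0(t,u(t))\,dt:\ \int_0^1 f_i(t,u(t))\,dt\bowtie\gamma_i,\ i=1,\dots,m\Big\},$$

where each $\bowtie$ is either $\le$ or $=$. Under a constraint qualification he characterized the existence of an optimal solution, and he recovered Kaiser's criterion [13] as a special case. The integrands need not be convex, because the vector of the $m+1$ integrals has a convex range by Lyapunov's theorem.

Now add the pointwise state constraints

$$\int_0^t g_j(\tau,u(\tau))\,d\tau\le\beta_j(t)\qquad\text{for all }t\in[0,1],\ j=1,\dots,n. \tag{1.1}$$

Lyapunov's theorem mixes two controls by switching between them, and switching may violate (1.1). Indeed, the equivalence of ordinary and relaxed controls is lost. If $y'=\pm1$, $y(0)=0$ and $y\le0$, then $\int_0^1y\,dt=0$ is attained by a relaxed control but by no ordinary one. Nevertheless, convexity survives.

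**Theorem 1.1** *Let $S$ be a Polish space, let the $f_i$ and $g_j$ be real Borel functions on $[0,1]\times S$, and let the $\beta_j$ be continuous. Let $u$ range over the measurable functions $[0,1]\to S$ that make all these integrands integrable and satisfy (1.1). Then the vectors $(\int_0^1f_i(t,u(t))\,dt)_{i=0}^m$ form a convex set.*

This is a special case of Theorem 2.3, which treats linear systems with locally nonconical constraint sets and determines exactly when convexity holds. The answer is delicate. For $q''=u$, convexity holds under $q\le1$, under $q'\le1$ and under both, but it can fail under $q+q'\le1$. For first order systems it holds for every polyhedral cone and can fail for every other closed convex semialgebraic cone. The main tool is an exact purification theorem, Theorem 2.6, whose validity characterizes locally nonconical sets. It leads to the existence criterion in Theorem 3.3 and Corollary 3.4.

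Existence without convexity and without state constraints goes back to Neustadt [14]. With state constraints, three lines of work are closest to ours.

- The one-sided Lyapunov theorems of Amar and Cellina [3] and of Carlota, Chá and Ornelas [9] replace a relaxed trajectory by a bang-bang one lying on one side of it. By the example above, they cannot preserve arbitrary further integrals.
- Relaxation theorems such as those of Frankowska and Rampazzo [11] are approximate and require inward pointing velocities.
- Lossless convexification [1, 12] shows, for special control sets and under controllability assumptions, that the solution of a convexified problem is itself feasible. Harris and Açıkmeşe [12] already use geometric control theory on the constraint boundary.

We know of no earlier exact convexity theorem or existence criterion for arbitrary integrands under state constraints. The iteration in section 3 is modelled on facial reduction [8]; a finite relative is the reachability algorithm for continuous Petri nets [10]. For constraint sets that are not locally nonconical we give necessary conditions for convexity, but not a full characterization.

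## 2 Convexity and duality under state constraints

Let $A$ be an $n\times n$ matrix, $B$ an $n\times d$ matrix, and $C\subset\mathbb R^n$ a nonempty closed convex set. By *data* we mean:

- a Polish space $S$ and a Borel set $\Gamma\subset[0,1]\times S$;
- Borel functions $g:[0,1]\times S\to\mathbb R^d$ and $f:[0,1]\times S\to\mathbb R^{m+1}$;
- a continuous function $b:[0,1]\to\mathbb R^n$ and a convex set $Z\subset\mathbb R^n$;
- a continuous linear map $\ell:\mathcal C([0,1];\mathbb R^n)\to\mathbb R^{m+1}$.

A *pair* $w=(u,z)$ consists of a point $z\in Z$ and a Borel function $u:[0,1]\to S$ such that $(t,u(t))\in\Gamma$ a.e. and $g(\cdot,u(\cdot))$, $f(\cdot,u(\cdot))$ are integrable. Its state and its value are

$$x_w(t):=b(t)+e^{tA}z+\int_0^te^{(t-\tau)A}Bg(\tau,u(\tau))\,d\tau,\qquad I(w):=\int_0^1f(t,u(t))\,dt+\ell(x_w). \tag{2.1}$$

The function $b$ accounts for drift terms and moving obstacles, and $\ell$ for endpoint conditions and linear state costs. A pair is *admissible* if $x_w(t)\in C$ for all $t$. Let $R$ be the set of values of admissible pairs. Writing $I=(I_0,\dots,I_m)$, we study

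$$(P)\qquad \inf\{I_0(w):\ w\text{ admissible},\ I_i(w)\bowtie\gamma_i,\ i=1,\dots,m\},$$

where $\bowtie$ means $\le$ for $i\le m'$ and $=$ for $i>m'$. A pair that meets all these constraints is *feasible*.

For $x\in C$ define the subspace

$$D(x):=\{e\in\mathbb R^n:\ x\pm\varepsilon e\in C\text{ for some }\varepsilon>0\}.$$

The smallest face of $C$ containing $x$ is $C\cap(x+D(x))$. If $x=\theta x_1+(1-\theta)x_2$ with $x_1,x_2\in C$ and $0<\theta<1$, then

$$D(x_1)\subset D(x)\quad\text{and}\quad x_1-x_2\in D(x). \tag{2.2}$$

Let $N(x)$ be the largest $A$-invariant subspace of $D(x)$. Let $V(x)$ be the largest subspace $V$ of $D(x)$ with $AV\subset V+\operatorname{im}B$, that is, the largest controlled invariant one [15]. Clearly $N(x)\subset V(x)$.

**Definition 2.1** *(a) $C$ is* locally nonconical *if for every $x_0\in C$ there is $r>0$ such that*

$$x+e\in C\quad\text{whenever }x\in C,\ |x-x_0|\le r,\ e\in D(x_0),\ |e|\le r. \tag{2.3}$$

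*(b) The* invariance condition *(IC) holds if $V(x)$ is $A$-invariant, i.e., $V(x)=N(x)$, for every $x\in C$.*

The notion in (a) comes from work on open mappings and continuous sections [2]. Only (2.3) is used below.

**Example 2.2** (a) Half-spaces, strictly convex sets and closed convex subsets of the plane are locally nonconical. The property passes to finite intersections and linear preimages, since $D$ commutes with these operations. So it holds for all polyhedra, and for products.

(b) If $A=0$, the IC always holds.

(c) For $q^{(k)}=g(t,u)$, take the state $(q,\dots,q^{(k-1)})$ and $C=C_0\times\dots\times C_{k-1}$. Then $D(x)=D_0\times\dots\times D_{k-1}$ and $V(x)=\prod_j(D_0\cap\dots\cap D_j)$. This subspace is $A$-invariant, so the IC holds.

(d) For scalar $q''=g(t,u)$ and $C=\{q+q'\le1\}$, we have $V(x)=\{q+q'=0\}$ on the boundary. This line is not $A$-invariant, so the IC fails.

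**Theorem 2.3 (convexity under state constraints)**

*(i) If $C$ is locally nonconical and the IC holds, then $R$ is convex for all data.*

*(ii) If the IC fails, then $R$ is nonconvex for some data with $S=\{-1,1\}$.*

*(iii) Let $A=0$ and let $B$ be the identity. If $C$ is semialgebraic and $D$ takes infinitely many values, then $R$ is nonconvex for some data. In particular, for a semialgebraic cone $C$, the set $R$ is convex for all data if and only if $C$ is polyhedral.*

Theorem 1.1 is part (i) with $A=0$, $B$ the identity, $C=\mathbb R^n_-$, $Z=\{0\}$ and $b=-\beta$.

**Corollary 2.4 (Fritz John type duality)** *Suppose that $C$ is locally nonconical and that the IC holds. If $\hat w$ is optimal for $(P)$, then there is a nonzero $\lambda\in\{0,1\}\times\mathbb R^{m'}_+\times\mathbb R^{m-m'}$ such that $\hat w$ minimizes $\lambda\cdot I$ over all admissible pairs and*

$$\lambda_i(I_i(\hat w)-\gamma_i)=0\qquad(1\le i\le m').$$

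*Conversely, a feasible pair that has such a multiplier with $\lambda_0=1$ is optimal.*

PROOF. The convex sets $R$ and $\{r:r_0<I_0(\hat w),\ r_i\bowtie\gamma_i\}$ are disjoint. Separation gives $\lambda\ne0$ with $\lambda_0,\dots,\lambda_{m'}\ge0$ and

$$\lambda\cdot I(w)\ge\lambda_0I_0(\hat w)+\sum_{i\ge1}\lambda_i\gamma_i$$

for all admissible $w$. For $w=\hat w$ feasibility gives the reverse inequality, whence minimality and complementarity. Normalize if $\lambda_0>0$. The converse is immediate. Q.E.D.

Here the state constraint is not dualized, and the multiplier of the integral functionals is nonzero even if no trajectory enters the interior of $C$. The pointwise maximum principle, by contrast, can degenerate when an endpoint lies on the boundary [4].

To prove Theorem 2.3 we use *relaxed pairs* $w=(\nu,z)$. Here $z\in Z$, and $\nu=(\nu_t)$ is a Borel family of probability measures on $S$ with $\int_0^1\!\int(|g|+|f|)\,d\nu_t\,dt<\infty$. We require $w$ to be *carried by* $\Gamma$, which means that $(t,s)\in\Gamma$ for $\nu_t$-a.e. $s$, for a.e. $t$. Put

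$$g_w(t):=\int g(t,s)\,\nu_t(ds).$$

State, value, admissibility and feasibility are defined as before, with $g$ and $f$ averaged over $\nu_t$ in (2.1). Ordinary pairs are identified with Dirac-valued relaxed pairs. Convex combinations are always formed at the level of measures, so that $x_w$ and $I(w)$ are affine in $w$.

**Definition 2.5** *An admissible relaxed pair $w$ is* tangent *if, for a.e. $t$,*

$$B\big(g(t,s)-g_w(t)\big)\in N(x_w(t))\quad\text{for }\nu_t\text{-a.e. }s. \tag{2.4}$$

Ordinary admissible pairs are tangent. At times when the state is interior to $C$, condition (2.4) imposes nothing.

**Theorem 2.6 (purification)**

*(i) Let $C$ be locally nonconical. For every tangent relaxed pair $w=(\nu,z)$ and every $\varepsilon>0$ there is an admissible ordinary pair $w'=(u,z)$ with $I(w')=I(w)$ and $\sup_t|x_{w'}(t)-x_w(t)|\le\varepsilon$.*

*(ii) If $C$ is not locally nonconical, then for $A=0$ and $B$ the identity there are data for which some tangent relaxed pair has a value outside $R$.*

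We need two lemmas and one classical result.

**Lemma 2.7** *If $C$ is locally nonconical, then $\dim D$ is lower semicontinuous on $C$, and $D$ takes countably many values, each on a Borel set.*

PROOF. By (2.3), $D(x)\supset D(x_0)$ for all $x\in C$ near $x_0$. This gives the semicontinuity. It also shows that $D$ is locally constant on each Borel set $\{\dim D=j\}$, and these sets are second countable. Q.E.D.

**Lemma 2.8** *Let $x:[0,1]\to C$ be continuous, and suppose that $C$ is locally nonconical or that $x$ is constant. Let $\eta'=A\eta+Bv$ with $v$ integrable, and let $\eta(t)\in D(x(t))$ a.e. Then $\eta(t),\eta'(t)\in V(x(t))$ a.e. If the IC holds, then $Bv(t)\in N(x(t))$ a.e.*

PROOF. By Lemma 2.7 it suffices to work on a Borel set $E$ on which $D(x(t))$ equals a fixed subspace $V_0$. Define

$$V_{j+1}:=\{\xi\in V_j:\ A\xi\in V_j+\operatorname{im}B\}.$$

These subspaces decrease, and they become equal to $V(x(t))$ after at most $n$ steps. An absolutely continuous function has zero derivative a.e. on its zero set. Hence, if $\eta\in V_j$ a.e. on $E$, then also $\eta'\in V_j$ a.e. on $E$. As $A\eta=\eta'-Bv$, it follows that $\eta\in V_{j+1}$ a.e. on $E$. Induction gives the first assertion. The second follows from $Bv=\eta'-A\eta$. Q.E.D.

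**Theorem 2.9 (Lyapunov's theorem for Young measures; see [6])** *Let $(\nu_t)$ be a Borel family of probability measures on $S$, let $E\subset[0,1]$ be Borel, and let $h$ be a Borel function from $[0,1]\times S$ to a Euclidean space with $\int_E\int|h|\,d\nu_t\,dt<\infty$. Then there is a Borel function $u:E\to S$ with*

$$\int_Eh(t,u(t))\,dt=\int_E\int h(t,s)\,\nu_t(ds)\,dt.$$

PROOF OF THEOREM 2.6(i). Write $x:=x_w$. By (2.3), each $t_0\in[0,1]$ lies in a closed interval $J\subset[0,1]$ with rational endpoints such that, for $D:=D(x(t_0))$ and some rational $r>0$,

$$x(t)+e\in C\qquad(t\in J,\ e\in D,\ |e|\le r). \tag{2.5}$$

By Lemma 2.7 only countably many triples $(J,D,r)$ arise. List them as $(J_k,D_k,r_k)$, $k\ge1$, with repetitions if necessary. Partition $[0,1]$ into Borel sets $E_k\subset J_k$, possibly empty, such that $D(x(t))=D_k$ on $E_k$.

By the Riesz and Fubini theorems there is a bounded Borel matrix function $p$ such that

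$$\ell\Big(\int_0^{\,\cdot}e^{(\cdot-\tau)A}Bv(\tau)\,d\tau\Big)=\int_0^1p(\tau)v(\tau)\,d\tau$$

for all integrable $v$. Let $\Gamma'$ be the Borel set of all $(t,s)\in\Gamma$ that satisfy the inclusion in (2.4). Put

$$\phi:=|g|+|f|,\qquad h:=\big(e^{-tA}Bg,\ f+pg,\ \phi,\ 1-1_{\Gamma'}\big),\qquad \kappa:=1+e^{\|A\|}\|B\|.$$

Divide $J_k$ into finitely many intervals $J'$, so small that

$$2\kappa\int_{J'}\int\phi\,d\nu_t\,dt\le2^{-k}\min(r_k,\varepsilon).$$

Apply Theorem 2.9 to $h$ on each set $E_k\cap J'$, and let $u$ be the function on $[0,1]$ obtained by putting the pieces together. The last two components of $h$ show that $\phi(\cdot,u(\cdot))$ is integrable and that $(t,u(t))\in\Gamma'$ a.e. So $w':=(u,z)$ is a pair, and the second component gives $I(w')=I(w)$.

It remains to check the state constraint. We have $x_{w'}=x+\sum_k\eta_k$, where

$$\eta_k(t):=\int_{E_k\cap[0,t]}e^{(t-\tau)A}B\big(g(\tau,u(\tau))-g_w(\tau)\big)\,d\tau.$$

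The integrand lies in the largest $A$-invariant subspace of $D_k$, so $\eta_k(t)\in D_k$. By the first component of $h$, the function $\eta_k$ vanishes at the division points of $J_k$ and outside $J_k$. The third component and the choice of the intervals $J'$ then give

$$|\eta_k(t)|\le2^{-k}\min(r_k,\varepsilon).$$

By (2.5), $x(t)+2^k\eta_k(t)\in C$ for every $t\in[0,1]$. Since $C$ is closed and convex,

$$x_{w'}(t)=\sum_{k\ge1}2^{-k}\big(x(t)+2^k\eta_k(t)\big)\in C.$$

The bound on the $\eta_k$ also gives $|x_{w'}-x|\le\varepsilon$. Q.E.D.

PROOF OF THEOREM 2.6(ii). Let (2.3) fail at $x_0$ for every $r$. Consider the vectors $e$ of a basis of $D(x_0)$, together with their negatives. If each of them had an $r>0$ with $x+re\in C$ for all $x\in C$ within distance $r$ of $x_0$, convexity would give (2.3). Hence for one such $e$ there are points $x_k\in C$ with

$$|x_k-x_0|\le2^{-k},\qquad x_k+2^{-k}e\notin C\qquad(k\ge1).$$

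Let $K\subset[0,1]$ be a Cantor set of positive measure that contains $0$ and $1$. Let $t_1,t_2,\dots$ be the midpoints of its gaps. Put $b:=x_0$ on $K$. On the $k$-th gap let $b$ move linearly from $x_0$ to $b(t_k):=x_k$ and back. Take

$$S:=\{-1,1\},\quad \Gamma:=[0,1]\times S,\quad Z:=\{0\},\quad g(t,s):=s1_K(t)e,\quad f:=0,\quad \ell(x):=\int_Ke\cdot x\,dt.$$

The relaxed pair with equal weights on $\pm1$ has state $b$, and it is tangent.

An admissible ordinary pair has state $b+\eta e$, where $\eta$ is scalar and $|\eta'|=1$ a.e. on $K$. Admissibility at $t_k$ forces $\eta(t_k)<2^{-k}$. Every point of $K$ is a cluster point of $(t_k)$, so $\eta\le0$ on $K$. If this pair had the value $\ell(b)$, then $\eta$, and hence $\eta'$, would vanish a.e. on $K$. This is impossible. Q.E.D.

PROOF OF THEOREM 2.3(i). Let $w_1=(u_1,z_1)$ and $w_2=(u_2,z_2)$ be admissible. For $0<\theta<1$ consider the admissible relaxed pair $w:=\theta w_1+(1-\theta)w_2$. By (2.2), $x_{w_1}(t)-x_{w_2}(t)\in D(x_w(t))$ for all $t$. Lemma 2.8 gives

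$$B\big(g(t,u_1(t))-g(t,u_2(t))\big)\in N(x_w(t))\quad\text{a.e.}$$

So $w$ is tangent. By Theorem 2.6(i), $\theta I(w_1)+(1-\theta)I(w_2)=I(w)$ belongs to $R$. Q.E.D.

For the remaining parts we must confine a trajectory to faces that need not be exposed. Call $a_1,\dots,a_n$ a *flag* at $x_0\in C$ if these vectors have length at most one, are orthogonal to $D(x_0)$, and have the following property. With $C_0:=C$ and $C_j:=\{x\in C_{j-1}:a_j\cdot(x-x_0)=0\}$,

$$a_j\cdot(x-x_0)\ge0\ \text{ on }C_{j-1}\quad(1\le j\le n),\qquad C_n\subset x_0+D(x_0).$$

Flags exist. As long as $x_0$ is not in the relative interior of $C_{j-1}$, choose a proper supporting functional at $x_0$, which lowers the dimension. After that, choose $a_j=0$.

**Lemma 2.10** *Let $b:[0,1]\to C$ be continuous, and let $a_1(t),\dots,a_n(t)$ be a flag at $b(t)$ that is Borel in $t$. Let $v$ be continuous, and let $\xi'=A\xi+Bv$ with $b(t)\pm\xi(t)\in C$ for all $t$. Suppose that a $C^1$ function $q$ satisfies:*

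- *$q(0)\cdot Bv(0)\ne0$;*
- *$q\cdot\eta\equiv0$ whenever $\eta'=A\eta+B\tilde v$ with $\tilde v$ integrable and $\eta(t)\in D(b(t))$ a.e.*

*Then $R$ is nonconvex for some data with $S=\{-1,1\}$.*

PROOF. Choose $\tau>0$ such that $q\cdot Bv\ne0$ on $[0,\tau]$. Let $\Gamma:=[0,1]\times S$ and $g(t,s):=sv(t)$, and let $Z$ be the segment between $\pm\xi(0)$. Put

$$I_0(w):=\int_0^\tau u\,dt,\qquad I_j(w):=\int_0^1a_j\cdot x_w\,dt\quad(1\le j\le n).$$

The pairs $(\pm1,\pm\xi(0))$ have states $b\pm\xi$, so they are admissible. Since $\xi(t)\in D(b(t))$, the midpoint of their values is given by $I_0=0$ and $I_j=\int_0^1a_j\cdot b\,dt$.

Suppose that an admissible pair $(u,z)$ with state $b+\eta$ attains this midpoint. Using the flag inequalities successively for $j=1,\dots,n$, we find that $\eta(t)\in D(b(t))$ a.e. Hence $q\cdot\eta\equiv0$, and differentiation gives

$$q'\cdot\eta+q\cdot A\eta+u\,q\cdot Bv=0\quad\text{a.e.}$$

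So $u$ agrees a.e. on $[0,\tau]$ with a continuous function. As $u=\pm1$, that function is constant, which contradicts $I_0=0$. Q.E.D.

PROOF OF THEOREM 2.3(ii), (iii). For (ii), suppose that $V:=V(x_0)$ is not $A$-invariant, and choose $\xi_0\in V$ with $A\xi_0\notin V$. Because $AV\subset V+\operatorname{im}B$, there is a matrix $F$ with $(A+BF)V\subset V$. Put

$$b\equiv x_0,\qquad \xi(t):=e^{t(A+BF)}\xi_0,\qquad v:=F\xi.$$

Scale $\xi_0$ down so that $x_0\pm\xi(t)\in C$ on $[0,1]$. Since $Bv(0)=(A+BF)\xi_0-A\xi_0\notin V$, there is a constant vector $q\perp V$ with $q\cdot Bv(0)\ne0$. By Lemma 2.8, the hypotheses of Lemma 2.10 hold.

For (iii), the orthogonal projection onto $D(x)$ is a semialgebraic function of $x$. Its image is infinite, so it contains an injective semialgebraic curve $t\mapsto Q_t$. By semialgebraic choice [7], select

- a point $b(t)\in C$ with $D(b(t))=\operatorname{im}Q_t$;
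- a flag at $b(t)$;
- a radius $r(t)>0$ such that $b(t)+e\in C$ for all $e\in D(b(t))$ with $|e|\le r(t)$.

On some open interval all these functions are $C^1$. Choose $t_0$ in it with $Q'_{t_0}\ne0$. The identity $Q'=Q'Q+QQ'$ and symmetry show that $Q'Q\ne0$ and $QQ'Q=0$ at $t_0$. So there is $e\in\operatorname{im}Q_{t_0}$ such that $y:=Q'_{t_0}e$ is nonzero and $Q_{t_0}y=0$. Put

$$\xi(t):=\varepsilon Q_te,\qquad q(t):=y-Q_ty.$$

Then $q(t)\perp D(b(t))$ and $q(t_0)\cdot\xi'(t_0)=\varepsilon|y|^2\ne0$. For small $\varepsilon>0$ we have $b\pm\xi\in C$ on $[t_0,t_0+\varepsilon]$. Reparametrize this interval by $[0,1]$ and apply Lemma 2.10 with $v:=\xi'$.

Finally, the faces of a cone $C$ are the sets $C\cap D(x)$, and a closed convex set with finitely many faces is polyhedral. Together with part (i), this proves the last assertion. Q.E.D.

## 3 Characterization of existence of optimal solutions

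Throughout this section $C$ is locally nonconical. Let $(RP)$ be the problem of minimizing $I_0$ over all feasible relaxed pairs. Purification gives a first criterion, for which the IC is not needed.

**Proposition 3.1** *Let $\inf(P)$ be finite. Then $(P)$ has an optimal solution if and only if some feasible tangent relaxed pair satisfies $I_0\le\inf(P)$. If some feasible relaxed pair has its state in the interior of $C$ for a.e. $t$, then $\inf(P)=\inf(RP)$.*

PROOF. The first assertion follows from Theorem 2.6(i). For the second, combine any feasible relaxed pair with the given one, using a small positive weight for the latter. The result has an interior state a.e., so it is tangent, and Theorem 2.6(i) applies. Q.E.D.

Under the IC, the search for a tangent pair can be carried out with convex problems alone. Fix a level $c\in(-\infty,+\infty]$. For a Borel set $\Gamma'\subset\Gamma$, let $\mathcal W(\Gamma')$ be the convex set of feasible relaxed pairs that are carried by $\Gamma'$ and satisfy $I_0\le c$. Define

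$$\rho(w):=\int_0^1\dim D(x_w(t))\,dt.$$

Call $\bar w\in\mathcal W(\Gamma')$ *central* if it maximizes $\rho$ on this set. For a polyhedron, this means that $\bar w$ has as few active state constraints as possible.

**Lemma 3.2** *If $\mathcal W(\Gamma')$ is nonempty, it has a central element $\bar w$. For every $w\in\mathcal W(\Gamma')$,*

$$D(x_w(t))\subset D(x_{\bar w}(t))\quad\text{and}\quad x_w(t)-x_{\bar w}(t)\in D(x_{\bar w}(t))\qquad\text{a.e.},$$

*and every proper convex combination of $w$ and $\bar w$ is central.*

PROOF. Let $w_j=(\nu^j,z_j)$ be a maximizing sequence for $\rho$. Choose weights $\theta_j>0$ with sum one such that

$$\sum_j\theta_j\Big(|z_j|+\int_0^1\!\!\int(|g|+|f|)\,d\nu^j_t\,dt\Big)<\infty.$$

A convex subset of $\mathbb R^n$ contains every convergent countable convex combination of its points. Hence $\bar w:=\sum_j\theta_jw_j$ belongs to $\mathcal W(\Gamma')$. By (2.2), $\rho(\bar w)\ge\rho(w_j)$ for all $j$, so $\bar w$ is central.

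Let $w'$ be a proper convex combination of $w$ and $\bar w$. By (2.2), the space $D(x_{w'}(t))$ contains $D(x_{\bar w}(t))$, $D(x_w(t))$ and $x_w(t)-x_{\bar w}(t)$. By maximality it equals $D(x_{\bar w}(t))$ for a.e. $t$. Q.E.D.

The *reduction at level $c$* is the following recursion over countable ordinals. Put $\Gamma_0:=\Gamma$ and $\mathcal W_\alpha:=\mathcal W(\Gamma_\alpha)$. If $\mathcal W_\alpha$ is nonempty, choose a central element $w_\alpha$, put $\rho_\alpha:=\rho(w_\alpha)$, and define

$$\Gamma_{\alpha+1}:=\big\{(t,s)\in\Gamma_\alpha:\ B\big(g(t,s)-g_{w_\alpha}(t)\big)\in N(x_{w_\alpha}(t))\big\}. \tag{3.1}$$

At limit ordinals take intersections. Thus each step deletes the control values that would move the state off the faces to which the current convex problem confines it.

**Theorem 3.3 (alternative)** *Suppose that $C$ is locally nonconical and that the IC holds. For every level $c$, exactly one of the following cases occurs.*

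*(a) $\mathcal W_\alpha$ is empty for some countable $\alpha$. In this case no feasible ordinary pair satisfies $I_0\le c$.*

*(b) $\mathcal W_{\alpha+1}$ is nonempty and $\rho_{\alpha+1}=\rho_\alpha$ for some countable $\alpha$. In this case some feasible ordinary pair satisfies $I_0\le c$, and*

$$\inf(P)=\inf\{I_0(w):w\in\mathcal W_{\alpha+1}\}.$$

PROOF. We first show that every feasible ordinary pair $w=(u,z)$ with $I_0(w)\le c$ belongs to every $\mathcal W_\alpha$. If $w\in\mathcal W_\alpha$, then Lemmas 3.2 and 2.8, applied to $x_w-x_{w_\alpha}$, give

$$B\big(g(t,u(t))-g_{w_\alpha}(t)\big)\in N(x_{w_\alpha}(t))\quad\text{a.e.}$$

So $w\in\mathcal W_{\alpha+1}$. At a countable limit ordinal only countably many null sets are involved. This proves the claim, and with it the conclusion in (a).

Next, suppose that $\rho_{\alpha+1}=\rho_\alpha$, and let $w=(\nu,z)$ be central in $\mathcal W_{\alpha+1}$. By Lemma 3.2 and the equality $\rho(w)=\rho_\alpha$, we have $D(x_w(t))=D(x_{w_\alpha}(t))$ a.e. Since $w$ is carried by $\Gamma_{\alpha+1}$, for a.e. $t$

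$$B\big(g(t,s)-g_{w_\alpha}(t)\big)\in N(x_w(t))\quad\text{for }\nu_t\text{-a.e. }s.$$

Subtracting the $\nu_t$-average of this inclusion gives (2.4). So $w$ is tangent, and by Theorem 2.6(i) a feasible ordinary pair has the same value. By Lemma 3.2, the values of central elements approximate the value of any element of $\mathcal W_{\alpha+1}$. This proves the inequality $\le$ in the formula for $\inf(P)$. The inequality $\ge$ follows from the first paragraph.

The two conclusions exclude each other. If neither case occurred, the numbers $\rho_\alpha$ would form a strictly decreasing family of reals indexed by all countable ordinals. This is impossible. Q.E.D.

**Corollary 3.4** *Suppose that $C$ is locally nonconical, that the IC holds, and that $\iota:=\inf(P)$ is finite. Then $\iota$ is the value given by the reduction at level $+\infty$, and the following are equivalent:*

*(a) $(P)$ has an optimal solution.*

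*(b) No set $\mathcal W_\alpha$ in the reduction at level $\iota$ is empty.*

For a single constraint the reduction is finite. The next result covers half-spaces, slabs, balls and circular cylinders.

**Proposition 3.5** *Suppose that the IC holds and that $C=\Pi^{-1}(C')$, where $\Pi$ is linear and surjective and $C'$ is closed and strictly convex with nonempty interior. Then the alternative in Theorem 3.3 is decided by $\mathcal W_0,\dots,\mathcal W_{m+2}$.*

PROOF. Let $G:=\{r:r_0\le c,\ r_i\bowtie\gamma_i\}$. Let $M_\alpha$ be the convex set of all $I(w)-r$, where $r\in G$ and $w$ is an admissible relaxed pair carried by $\Gamma_\alpha$. If $\mathcal W_\alpha$ is nonempty, then $0\in M_\alpha$, and we put

$$L_\alpha:=\{y:\ \pm\varepsilon y\in M_\alpha\text{ for some }\varepsilon>0\}.$$

These are decreasing subspaces of $\mathbb R^{m+1}$. So it is enough to show that $L_{\alpha+1}=L_\alpha$ implies $\rho_{\alpha+1}=\rho_\alpha$.

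Let $T:=\{t:x_{w_\alpha}(t)\in\partial C\}$. Exchange the measures of $w_\alpha$ and $w_{\alpha+1}$ on $T$, keeping their points in $Z$. This turns $w_\alpha$ into a relaxed pair $w^*$ and $w_{\alpha+1}$ into a relaxed pair $w^{**}$.

On $\partial C$ we have $D=\ker\Pi$. By (3.1), the exchange therefore alters both states only within the largest $A$-invariant subspace of $\ker\Pi$. Hence $w^*$ and $w^{**}$ are admissible, and $\rho(w^*)=\rho_\alpha$. Both are carried by $\Gamma_\alpha$. Moreover $w^*$ is carried by $\Gamma_{\alpha+1}$, because (3.1) deletes nothing outside $T$.

Put

$$\bar r:=\tfrac12\big(I(w_\alpha)+I(w_{\alpha+1})\big)\in G,\qquad y:=I(w^*)-\bar r=\bar r-I(w^{**}).$$

Then $\pm y\in M_\alpha$, so $y\in L_\alpha=L_{\alpha+1}$. Thus $-\varepsilon y=I(w')-r'$ for some $\varepsilon>0$, some $r'\in G$, and some admissible $w'$ carried by $\Gamma_{\alpha+1}$. The relaxed pair $(\varepsilon w^*+w')/(1+\varepsilon)$ has the value $(\varepsilon\bar r+r')/(1+\varepsilon)\in G$, so it belongs to $\mathcal W_{\alpha+1}$. By (2.2), $\rho_{\alpha+1}\ge\rho(w^*)=\rho_\alpha$. Q.E.D.

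With several constraints, no countable bound on the length is possible.

**Example 3.6** Let $A=0$, let $B$ be the identity, and let

$$C:=\{(\xi_0,\eta_0,\xi_1,\eta_1):\ |\xi_0|\le\eta_0,\ |\xi_1|\le\eta_1\}.$$

Take $b=0$, $Z=\{0\}$, $m=0$, $I_0=0$, $c=0$ and $S=\{-1,0,1\}$. Given a countable ordinal $\alpha$, choose disjoint nondegenerate intervals $J_\beta\subset[0,1]$, $\beta\le\alpha$, ordered like their indices.

On $J_\beta$, with $i$ the parity of $\beta$, let $g(t,s)$ have $\xi_i$-component $s$, $\eta_{1-i}$-component $|s|$, and its other components zero. Outside these intervals put $g=0$. Let $\Gamma$ exclude only the value $s=0$ on $J_\alpha$.

We claim that, up to null sets of times, $\Gamma_\beta$ arises from $\Gamma$ by deleting $s=\pm1$ on all intervals before $J_\beta$. This is clear at $0$ and passes to limit ordinals. Assume it for some $\beta\le\alpha$ of parity $i$.

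The set $\mathcal W_\beta$ contains the relaxed pair that mixes $\pm1$ equally on $J_\beta$ and on all later intervals, and uses $s=0$ elsewhere. Its state is interior to $C$ inside all later intervals, so (3.1) deletes nothing there. Inside $J_\beta$ it has $|\xi_{1-i}|<\eta_{1-i}$. On the other hand, every element of $\mathcal W_\beta$ has $\xi_i=\eta_i=0$ on $J_\beta$. So (3.1) deletes exactly the values $\pm1$ on $J_\beta$, which proves the claim.

Therefore $\mathcal W_\beta$ is nonempty for all $\beta\le\alpha$, while $\mathcal W_{\alpha+1}$ is empty.

We end with two applications in which the criterion takes a simple form.

**Example 3.7** Minimize $\int_0^1f_0(t,y'(t))\,dt$ over scalar absolutely continuous $y\ge\beta$ with prescribed end values. Here $f_0\ge0$ is any real Borel function, such as Kaiser's integrand or the nonconvex integrand of [5, Example 3.6], and $\beta$ is absolutely continuous. Suppose that some feasible $y$ of finite cost satisfies $y>\beta$ a.e. Then $\inf(P)=\inf(RP)$ by Proposition 3.1.

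An optimal solution exists if and only if $(RP)$ has one and a central optimal solution $(\nu,z)$, with contact set $T$, satisfies

$$f_0(t,\beta'(t))\le\int f_0(t,s)\,\nu_t(ds)\qquad\text{for a.e. }t\in T. \tag{3.2}$$

Indeed, if (3.2) holds, then replacing $\nu_t$ on $T$ by the Dirac measure at $\beta'(t)$ gives a tangent optimal pair. Conversely, by Lemma 3.2 an optimal ordinary $y$ has $y=\beta$, and hence $y'=\beta'$, a.e. on $T$. If (3.2) failed, we could replace $y'$ by $\nu_t$ on the set where it fails. This would leave the state unchanged and lower the cost below $\inf(RP)$.

**Example 3.8** Let $K\subset\mathbb R^d$ be a polyhedron, let $0<r_1\le r_2$, and let $a$ be an integrable function with $|a(t)|\ge r_1$ a.e. Consider the minimum fuel problem

$$\inf\Big\{\int_0^1|u|\,dt:\ q''=u+a,\ \ r_1\le|u|\le r_2,\ \ q(t)\in K\text{ for all }t\Big\},$$

with $q$ and $q'$ prescribed at both ends. It has an optimal solution if and only if its constraints are consistent after the bound $|u|\ge r_1$ is dropped.

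To prove sufficiency, drop that bound and minimize $\int_0^1\max(|u|,r_1)\,dt$. This convex problem has a solution $(\bar q,\bar u)$ by weak compactness, and its value is a lower bound for the original one.

For a.e. $t$ at which $\bar q(t)$ is a vertex of $K$, we have $\bar q''(t)=0$, and so $|\bar u(t)|\ge r_1$. At any other time with $|\bar u(t)|<r_1$, take a line through $\bar u(t)$ parallel to the smallest face containing $\bar q(t)$, using one fixed direction for each face. Write $\bar u(t)$ as a convex combination of the two points where this line meets the sphere of radius $r_1$.

By Example 2.2(c), the resulting relaxed pair is tangent. Theorem 2.6(i) now yields an ordinary control that attains the lower bound. No assumption is made on how often, or for how long, the state constraints are active.
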